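# A Short Proof of the Recovery Guarantee for Robust Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the main theorem of Feng, Xu, Mannor and Yan, which bounds the error of their RoLR algorithm for logistic regression with adversarial outliers. We give an elementary proof based on a deterministic perturbation lemma and one Chernoff bound. The theorem is false as printed. We prove it with the same three error terms and the same numerical constants, after correcting its threshold, its confidence level and its design assumption. Counterexamples show that each correction is necessary.

## 1 Introduction

Logistic regression can be ruined by a few corrupted samples. The RoLR algorithm of Feng, Xu, Mannor and Yan [5] guards against them in two steps: it removes the samples of norm at least $T$, and it maximizes a trimmed correlation over the rest. Suppose there are $n$ inliers and $\lambda n$ outliers in $\mathbb R^p$, with unit covariate variance and noise variance $\sigma_e^2$. The main result of [5], its Theorem 1, is the inequality

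$$\|\hat\beta-\beta^*\|\le 2\lambda\frac{\varphi^-}{\varphi^+}+\frac{2(\lambda+4+5\sqrt\lambda)}{\varphi^+}\sqrt{\frac pn}+\frac{2\lambda T}{\varphi^+},\tag{1}$$

where

$$\varphi^+=\frac13\operatorname{sech}^2\Big(\frac{1+\sigma_e^2}2\Big),\qquad \varphi^-=\frac13+\frac16\operatorname{sech}^2\Big(\frac{1+\sigma_e^2}2\Big).$$

It is asserted for sub-Gaussian designs, for $T=T_0:=4\sqrt{(\log p+\log n)/n}$, and with probability $1-4\exp(-cn/8)$ for a constant $c$.

**That literal statement is false** (Proposition 1), so we do not prove it. We prove (1) with three corrections.

- The design is Gaussian, as it is in the proofs of [5].
- The threshold $T$ is any value that lets most inliers through. The original proof needs all inliers to pass, whereas $T_0$ rejects nearly all of them for large $n$.
- The probability is at least $1-\exp(-p-\lambda^2n/36)$. This gives the original form with $c=2\lambda^2/9$.

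The proof rests on one observation. Whichever samples are trimmed, the objective equals the linear correlation of the inliers plus a $2\lambda T$-Lipschitz function. The only random quantity to control is therefore one average of independent vectors. We need no symmetrization, no concentration of suprema, and no probabilistic analysis of the trimmed set. The tools are the inequalities of Jensen, Cauchy–Schwarz and Markov, and Gaussian integrals.

## 2 Related Works

The only earlier argument for (1) that we know is in the supplement of [5]. It adapts the empirical process analysis of Plan and Vershynin [10] and has two gaps. It applies concentration for a fixed sample to the trimmed inliers, which are selected by the data. It also bounds $\|\hat\beta-\beta^*\|$ by a loss in expected correlation, although this loss controls only $\|\hat\beta-\beta^*\|^2$. We use no lemma from either paper.

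Several of our ingredients are known in the absence of outliers. That $\mathbb E\,yx$ is parallel to $\beta^*$ goes back to Brillinger [3] and Li and Duan [9]. Plan, Vershynin and Yudovina [11] analyze the corresponding sample average, and Goldstein, Minsker and Wei [6] combine it with radial truncation. We take from [10] the comparison of $\hat\beta$ with $\beta^*$ through the curvature of the ball, and the integration by parts for the logistic link. Keeping a factor $\|\hat\beta-\beta^*\|$ in the noise term, so that it cancels, is how Zhang, Yi and Jin [13] improve the rate of [10]. The Gaussian averaging in Lemma 2 is the device used by Hsu, Kakade and Zhang [7]. What we add is the deterministic treatment of trimming in Sections 4 and 7.

The phenomena behind our counterexamples are also familiar. Naive outlier removal loses a factor $\sqrt p$ in mean estimation [4, 8], and non-Gaussian designs bias correlation estimators [1]. Other algorithms for logistic regression have better dependence on the dimension [12], but their guarantees do not apply to RoLR.

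## 3 Robust Logistic Regression

### 3.1 Problem Setup

Let $\beta^*\in\mathbb R^p$ be a unit vector and $B_2^p$ the Euclidean unit ball. The inliers $(x_i,y_i)$, $1\le i\le n$, are independent copies of $(x,y)\in\mathbb R^p\times\{-1,+1\}$, where

$$x\sim\mathcal N(0,\sigma_x^2I_p),\qquad \mathbb P\{y=+1\mid x,v\}=\frac1{1+e^{-\langle\beta^*,x\rangle-v}},$$

and $v\sim\mathcal N(0,\sigma_e^2)$ is independent of $x$. An adversary who sees $\beta^*$ and the inliers adds at most $n_1$ arbitrary points of $\mathbb R^p\times\{-1,+1\}$. We write $\lambda=n_1/n$.

### 3.2 RoLR Algorithm

> **Algorithm 1** (RoLR [5], with threshold $T>0$)
>
> **Preprocessing:** Keep the samples in $\mathcal A=\{i:\|x_i\|<T\}$. Set $D=\max(|\mathcal A|-n,0)$.
>
> **Trimming:** For each $\beta$, delete the $D$ largest of the scores $y_i\langle\beta,x_i\rangle$, $i\in\mathcal A$. Let $f(\beta)$ be the sum of the remaining scores divided by $n$.
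>
> **Output:** Any maximizer $\hat\beta$ of $f$ over $B_2^p$.

Deleting the largest scores gives a convex program. The supplement of [5] instead describes the smallest scores as deleted. All our results hold for both versions.

### 3.3 Performance Guarantee for RoLR

For every sample put $z_i=y_ix_i\mathbf 1\{\|x_i\|<T\}$, and define $z$ likewise from $(x,y)$. Let

$$\bar z=\frac1n\sum_{i=1}^nz_i,\qquad \eta=\mathbb E\langle\beta^*,z\rangle,\qquad \Delta=\|\bar z-\eta\beta^*\|.$$

These quantities involve only the inliers. The next two lemmas bound the signal $\eta$ and the noise $\Delta$.

**Lemma 1.** *We always have $\eta>0$. If $\sigma_x=1$ and $\mathbb P\{\|x\|\ge T\}\le1/600$, then $\eta\ge\sqrt2\,\varphi^+$.*

**Lemma 2.** *For each $t>0$, we have $\Delta\le\sigma_x(2\sqrt{p/n}+t)$ with probability at least $1-\exp(-nt^2/8)$.*

**Theorem 1** (Parameter recovery by RoLR). *The following bounds hold simultaneously for all choices of the outliers and all outputs $\hat\beta$.*

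*(i) For all $T,\sigma_x,t>0$, with probability at least $1-\exp(-nt^2/8)$,*

$$\|\hat\beta-\beta^*\|\le\frac2\eta\Big(\sqrt2\,\lambda T+2\sigma_x\sqrt{\frac pn}+\sigma_xt\Big).$$

*(ii) If $\sigma_x=1$ and $\mathbb P\{\|x\|\ge T\}\le1/600$, then (1) holds with probability at least $1-\exp(-p-\lambda^2n/36)$.*

**Remark 1** (The threshold). Let $\sigma_x=1$ and $q=\mathbb P\{\|x\|\ge T\}$. Markov's inequality gives $q\le2^{p/2}e^{-T^2/4}$, so every $T\ge\sqrt{2p+26}$ is allowed in (ii).

The conclusion of (ii) also holds whenever all inliers survive with probability at least $3/4$, which is the situation the original proof presumes. Indeed, then $q\le\log(4/3)/n$, which is below $1/600$ for $n\ge200$. For $n<200$ the middle term of (1) exceeds $2$, so (1) is trivial.

**Remark 2** (Other scales and links). The supplement of [5] reduces to $\sigma_x=1$ by rescaling. In effect, it generates labels from $x/\sigma_x$ and multiplies $\varphi^\pm$ by $\sigma_x$. Under that convention, (ii) applied to $x/\sigma_x$ and $T/\sigma_x$ gives (1) with its middle term multiplied by $\sigma_x$. This implies (1) for $\sigma_x\le1$. The factor cannot be dropped for large $\sigma_x$, since at $\lambda=0$ a change of units would then send the bound to zero.

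Part (i) needs no rescaling. Its proof works whenever the law of $y$ given $x$ depends only on $\langle\beta^*,x\rangle$ and $\eta>0$. This includes the classification model $y=\operatorname{sign}(\langle\beta^*,x\rangle+v)$.

The next result explains the three corrections. It is not used in proving Theorem 1.

**Proposition 1.** *Let $\sigma_x=1$ and $\sigma_e=0$.*

*(a) Suppose $8/\sqrt p<\lambda\le1$. For every $T>0$ there are outliers for which RoLR has error greater than $1/2$ with probability at least $1-p^2/(9n)$.*

*(b) Let $p\ge2$ and $0<\varepsilon\le2/3$, and fix the outliers in advance. For every estimator there is a unit vector $\beta^*$ such that $\mathbb P\{\|\hat\beta-\beta^*\|>\varepsilon\}\ge\frac14\exp(-9n\varepsilon^2/8)$.*

*(c) For some isotropic sub-Gaussian design, RoLR is inconsistent even without outliers.*

**Remark 3.** Take $\lambda=0.1$, $p=6500$ and $n\to\infty$. With $T_0$ in its last term, the right side of (1) tends to a limit below $0.36$. By (a), RoLR violates this bound whatever threshold it is run with.

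For fixed $p\ge2$ and $T$, and small $\lambda$, the right side of (1) is $O(\lambda+n^{-1/2})$. By (b), for large $n$ the failure probability is at least $\exp(-C(1+\lambda^2n))$ with $C=C(p,T)$. Thus $c$ cannot be an absolute constant, and the exponent $\lambda^2n$ has the right order.

## 4 Objective function

Let $\mathcal O\subseteq\mathcal A$ index the outliers that survive preprocessing. Put $k=|\mathcal O|$ and $L=2\lambda T$, and note that $k,D\le n_1$. For $\mathcal I\subseteq\mathcal A$ with $|\mathcal I|=D$, define

$$e_{\mathcal I}=\frac1n\Big(\sum_{i\in\mathcal O}z_i-\sum_{i\in\mathcal I}z_i\Big).$$

Then

$$f(\beta)=\langle\bar z,\beta\rangle+\rho(\beta),\qquad \rho(\beta)=\min_{\mathcal I}\langle e_{\mathcal I},\beta\rangle,\tag{2}$$

with $\max$ in place of $\min$ if the smallest scores are deleted.

Every $e_{\mathcal I}$ has norm at most $(k+D)T/n\le L$, so $\rho$ is $L$-Lipschitz. Choosing $\mathcal I$ to contain $\mathcal O$ or to be contained in it gives one $e_{\mathcal I}$ of norm at most $|k-D|T/n$. Hence the values of $\rho$ on $B_2^p$ lie in an interval of length $(k+D+|k-D|)T/n\le L$. Together these facts give

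$$|\rho(\beta)-\rho(\beta')|\le L\min(\|\beta-\beta'\|,1)\qquad(\beta,\beta'\in B_2^p).\tag{3}$$

## 5 Proof of Lemma 1

*Proof.* Let $h=\langle\beta^*,x\rangle$ and $K=\mathbb E\cosh v=e^{\sigma_e^2/2}\ge1$. We average $\mathbb E[y\mid x,v]=\tanh\frac{h+v}2$ over $\pm v$ and apply Jensen's inequality:

$$h\,\mathbb E[y\mid x]=\mathbb E_v\frac{h\sinh h}{\cosh h+\cosh v}\ge\frac{h\sinh h}{\cosh h+K}\ge\frac{h\tanh(h/2)}K.$$

In particular, $\eta>0$.

Now let $\sigma_x=1$. Integration by parts and $\cosh u\le e^{u^2/2}$ give

$$\mathbb E\,h\tanh(h/2)=\tfrac12\mathbb E\operatorname{sech}^2(h/2)\ge\tfrac12\mathbb Ee^{-h^2/4}=1/\sqrt6.$$

Since $h\tanh(h/2)\le h^2/2$ and $\mathbb Eh^4=3$, Cauchy–Schwarz bounds the contribution of $\{\|x\|\ge T\}$ by $\frac12\sqrt{3/600}$. Therefore

$$K\eta\ge1/\sqrt6-1/\sqrt{800}>0.372.$$

The function $e^w\operatorname{sech}^2w$ attains its maximum $3\sqrt3/4$ where $\tanh w=1/2$. Taking $w=(1+\sigma_e^2)/2$ yields $\sqrt2K\varphi^+\le\sqrt{3/(8e)}<0.372$. $\square$

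## 6 Proof of Lemma 2

*Proof.* Negating the component of $x$ orthogonal to $\beta^*$ preserves both $\|x\|$ and the law of $(x,y)$. Thus $\mathbb Ez=\eta\beta^*$.

For $u\in\mathbb R^p$ let $W=\langle u,z\rangle$, so that $|W|\le|\langle u,x\rangle|$. Jensen's inequality and $ab\le(\frac{a+b}2)^2$ give

$$\mathbb Ee^{W-\mathbb EW}\le\mathbb Ee^W\,\mathbb Ee^{-W}\le(\mathbb E\cosh W)^2\le(\mathbb E\cosh\langle u,x\rangle)^2=e^{\sigma_x^2\|u\|^2}.$$

By independence, $V=\sqrt n(\bar z-\eta\beta^*)/(2\sigma_x)$ satisfies $\mathbb Ee^{\langle g,V\rangle}\le e^{\|g\|^2/4}$ for every $g\in\mathbb R^p$. Averaging over $g\sim\mathcal N(0,I_p)$ gives $\mathbb Ee^{\|V\|^2/2}\le2^{p/2}$. By Markov's inequality,

$$\mathbb P\{\Delta>\sigma_x(2\sqrt{p/n}+t)\}\le2^{p/2}e^{-(4p+nt^2)/8}\le e^{-nt^2/8}.\qquad\square$$

## 7 Technical lemma for proving Theorem 1

**Lemma 3.** *For every data set and every output, $\eta\|\hat\beta-\beta^*\|\le\sqrt2L+2\Delta$.*

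*Proof.* Let $d=\|\hat\beta-\beta^*\|$. Since $\|\hat\beta\|\le1$, we have $d^2/2\le\langle\beta^*,\beta^*-\hat\beta\rangle$. Combining this with $f(\hat\beta)\ge f(\beta^*)$, (2) and (3) gives

$$\eta d^2/2\le\Delta d+L\min(d,1).\tag{4}$$

This already shows $\eta d\le2L+2\Delta$. The rest of the proof only lowers the coefficient of $L$ to $\sqrt2$, in order to match the constants in (1).

If $d\ge\sqrt2$, the claim follows on dividing (4) by $d/2$. For $0<d<\sqrt2$ we show that $\eta d\le\sqrt2(L+\Delta)$. We may assume $L+\Delta<\eta$, since otherwise this is immediate.

The function $f-\eta\langle\beta^*,\cdot\rangle$ is $(L+\Delta)$-Lipschitz and vanishes at $0$, so $f(\beta^*)>0$. As $f$ is positively homogeneous, its maximizer $\hat\beta$ is then a unit vector. Its angle $\alpha$ with $\beta^*$ is less than $\pi/2$, because $d<\sqrt2$. Rotating $\hat\beta$ toward $\beta^*$ by a small angle $s$ cannot increase $f$, so

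$$\eta\big(\cos(\alpha-s)-\cos\alpha\big)\le(L+\Delta)s.$$

Dividing by $s$ and letting $s\downarrow0$ gives $\eta\sin\alpha\le L+\Delta$. Finally, $d=\sin\alpha/\cos(\alpha/2)\le\sqrt2\sin\alpha$. $\square$

## 8 Proof of Theorem 1

*Proof.* Part (i) follows from Lemmas 2 and 3 with $L=2\lambda T$. The event in Lemma 2 depends only on the inliers, so it serves for all outliers at once.

For (ii), take $t=\sqrt2\lambda\varphi^-+3\sqrt{p/n}$ in (i). Lemma 1 gives

$$\|\hat\beta-\beta^*\|\le2\lambda\frac{\varphi^-}{\varphi^+}+\frac{5\sqrt2}{\varphi^+}\sqrt{\frac pn}+\frac{2\lambda T}{\varphi^+},$$

which implies (1) because $5\sqrt2<8$. Since $\varphi^-\ge1/3$, we have $nt^2/8\ge\lambda^2n/36+p$. $\square$

## 9 Proof of Proposition 1

*Proof.* (a) Let $M=\frac1n\sum_{i=1}^nz_iz_i^\top$. By rotational symmetry, $\mathbb EM=\kappa I_p$ with $\kappa\le T^2/p$. Also $\mathbb E\|M-\mathbb EM\|_F^2\le T^4/n$. By Markov's inequality, $\|M\|_{\rm op}\le4T^2/p$ with probability at least $1-p^2/(9n)$. On this event, Cauchy–Schwarz gives

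$$\frac1n\sum_{i=1}^n|\langle z_i,\beta\rangle|\le b:=\frac{2T}{\sqrt p}<\frac{\lambda T}4\qquad(\beta\in B_2^p).$$

Place $n_1$ outliers at $(x,y)=(-T\beta^*/2,+1)$. All of them survive preprocessing. Trimming retains $\min(n,|\mathcal A|)\ge n_1$ samples, so some candidate retained set contains every outlier. Put $\gamma=\langle\hat\beta,\beta^*\rangle$.

If the largest scores are deleted, then $0=f(0)\le f(\hat\beta)\le b-\lambda T\gamma/2$, so $\gamma<1/2$. If the smallest are deleted, then $f(-\beta^*)\ge\lambda T/2-b>b$, whereas $f(\beta)\le b$ whenever $\langle\beta,\beta^*\rangle\ge0$, so $\gamma<0$. In both cases $\|\hat\beta-\beta^*\|\ge1-\gamma>1/2$. The value of $\sigma_x$ played no role, so rescaling the design does not avoid this example.

(b) Choose unit vectors $\beta,\beta'$ at distance $3\varepsilon$, and let $P,Q$ be the corresponding laws of the data. The second derivative of $\log(1+e^s)$ is at most $1/4$, so

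$$\mathrm{KL}(P\|Q)\le\frac n8\,\mathbb E\langle\beta-\beta',x\rangle^2=\frac{9n\varepsilon^2}8.$$

The Bretagnolle–Huber inequality [2] states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$. Take $E=\{\|\hat\beta-\beta\|>\varepsilon\}$. On $E^c$ we have $\|\hat\beta-\beta'\|>\varepsilon$, so the claim holds for $\beta$ or for $\beta'$.

(c) Let $x$ be uniform on $\{-1,+1\}^2$, and let $\beta^*=0.7\,(1,1)+0.1\,(1,-1)$, a unit vector. If $T\le\sqrt2$, no sample survives and every point of $B_2^2$ is an output. Otherwise $\hat\beta=\bar z/\|\bar z\|$ converges almost surely to the direction of

$$2\,\mathbb E\,yx=\tanh(0.7)\,(1,1)+\tanh(0.1)\,(1,-1).$$

This vector is not parallel to $\beta^*$, because $\tanh(u)/u$ is strictly decreasing for $u>0$. $\square$

## References

[1] A. Ai, A. Lapanowski, Y. Plan, and R. Vershynin. One-bit compressed sensing with non-Gaussian measurements. *Linear Algebra and its Applications*, 441:222–239, 2014.

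[2] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

[3] D. R. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1983.

[4] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

[5] J. Feng, H. Xu, S. Mannor, and S. Yan. Robust logistic regression and classification. In *NIPS*, pages 253–261, 2014, with supplementary material.

[6] L. Goldstein, S. Minsker, and X. Wei. Structured signal recovery from non-linear and heavy-tailed measurements. arXiv:1609.01025.

[7] D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. arXiv:1110.2842.

[8] K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*, 2016.

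[9] K.-C. Li and N. Duan. Regression analysis under link violation. *The Annals of Statistics*, 17(3):1009–1052, 1989.

[10] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Transactions on Information Theory*, 59(1):482–494, 2013.

[11] Y. Plan, R. Vershynin, and E. Yudovina. High-dimensional estimation with geometric constraints. arXiv:1404.3749.

[12] A. Prasad, A. S. Suggala, S. Balakrishnan, and P. Ravikumar. Robust estimation via robust gradient estimation. arXiv:1802.06485.

[13] L. Zhang, J. Yi, and R. Jin. Efficient algorithms for robust one-bit compressive sensing. In *ICML*, pages 820–828, 2014.
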